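# Sharp Outlier Bounds for the Robust Empirical Likelihood Estimator and a One-Step Improvement

Claude

*Autonomous unpublished manuscript*

**Abstract:** The robust empirical likelihood estimator of Keziou and Toma has a self-standardized influence function bounded by a constant $c$. This suggests that $k$ outliers added to $n$ observations move it by at most about $a=ck/n$. We show that the worst case can be much larger. We consider overidentified models of fixed dimension, with clean data from the reference model, under identification and smoothness conditions. For $1\le k=o(n)$, the largest standardized displacement is at most $(2+o_P(1))\sqrt{a(a+\rho)}$, where $n\rho^2$ is the overidentification statistic. This bound is attained in the general linear moment model, and we also find the exact leading term for linear instrumental variables with conditionally symmetric errors. In both models, one outlier can cause a displacement of order $n^{-3/4}$. One scoring step keeps the limit law and lowers the bound to $(1+o_P(1))a$. We also strengthen consistency to a finite-sample deviation inequality under adversarial contamination.

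**Keywords:** moment condition models; empirical likelihood; robustness; maximal bias; one-step estimator

## 1. Introduction

Let $X_1,\dots,X_n$ be i.i.d. observations in $\mathbb R^m$ with law $P_0$. A moment condition model describes a parameter $\theta_0$, lying in a compact set $\Theta\subset\mathbb R^d$, by the equation
$$\int g(x,\theta_0)\,dP_0(x)=0,$$
where $g$ is known and takes values in $\mathbb R^\ell$. We treat the overidentified case $\ell>d$, with both dimensions fixed. Standard estimators include the Generalized Method of Moments (GMM) [1], Empirical Likelihood (EL) [2,3], and their generalizations [4,5]. Their influence functions are linear in $g$, and hence usually unbounded.

Ronchetti and Trojani [6] obtained a bounded influence function for GMM by truncating $g$ with the Huber function and recentering it under a parametric reference model. Lô and Ronchetti [7] carried this construction over to exponential tilting. Keziou and Toma [8] applied it to EL, computed the influence function of the resulting estimator, and proved its consistency. Toma [9] proved consistency and asymptotic normality for a related class of Z-estimators.

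Other guarantees concern different estimators. Kitamura, Otsu and Evdokimov [10] proved minimax optimality over shrinking Hellinger neighborhoods. Rohatgi and Syrgkanis [11] obtained an error of order $\sqrt\varepsilon$ when a fraction $\varepsilon$ of the sample is corrupted; see also [12,13]. These methods do not use a reference model, so their rates are not directly comparable with ours.

An influence function describes a vanishing mass placed at a fixed point [14]. It need not describe the worst position of an outlier in a given sample. The difference matters in the following models.

**Example 1.** *(a) In the general linear moment model, $x=(y,W)\in\mathbb R^\ell\times\mathbb R^{\ell\times d}$ and $g(x,\theta)=y-W\theta$.*

*(b) In the linear instrumental variables model, $x=(y,w,z)\in\mathbb R\times\mathbb R^d\times\mathbb R^\ell$ and $g(x,\theta)=z(y-w^\top\theta)$.*

*Truncation bounds the contribution of an outlier in both cases, but not the speed at which that contribution varies with $\theta$.*

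We replace the infinitesimal robustness result of [8] by a sharp bound that is uniform in the positions of the outliers and covers every number $1\le k=o(n)$ of them. As in [8], $P_0$ belongs to the reference model. Under Assumptions 1–3 below, the main results are the following.

- Proposition 5 bounds the largest displacement of the robust EL estimator. It gives the exact leading term in Example 1(a), and in Example 1(b) under symmetry. One outlier has a worst-case effect of order $n^{-3/4}$ in these models, rather than $n^{-1}$. For $k\gg\sqrt n$, the influence function understates the effect by the factors $2$ and $\sqrt2$, respectively.
- Proposition 6 gives an estimator with the same limit law whose largest displacement is at most $(1+o_P(1))ck/n$, over the whole range of $k$.

Proposition 7 strengthens the consistency result of [8] to a deviation inequality under contamination. That inequality does not require the equations defining the truncation to have a unique solution.

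Several ideas come from earlier work. The slope of the maximal bias was distinguished from the gross-error sensitivity by He and Simpson [15]; see [16] for Tukey's median. A factor two in upper bounds for minimum distance functionals goes back to Donoho and Liu [17]. Hall and Inoue [18] showed that the sample Jacobian affects GMM when the overidentifying restrictions fail. One-step constructions are classical [19,20]. To our knowledge, the displacement formulas, the $n^{-3/4}$ effect, and its removal by one step are new.

## 2. The Robust Empirical Likelihood Estimator and Its Improvement

We write $Pf=\int f\,dP$ and $g_\theta=g(\cdot,\theta)$, and $P_n$ denotes the empirical measure. Norms are Euclidean or operator norms. Constants $C$ may depend on the model and on $c$. Probabilities are outer probabilities where necessary.

### 2.1. The Dual Form of the Divergence

For a bounded function $h:\mathbb R^m\to\mathbb R^\ell$, the dual form of the modified Kullback–Leibler divergence [5] is
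$$R(P,h):=\sup_{t\in\mathbb R^\ell}P\log(1+t^\top h),$$
with $\log u=-\infty$ for $u\le0$.

**Proposition 1.** *Suppose that $\|h\|\le c$ and $Phh^\top=I$. Put $\mu=Ph$ and $\mu_0=1/(16c)$. Then $R(P,h)\ge\frac14\min(\|\mu\|,\mu_0)^2$. If $\|\mu\|\le\mu_0$, then $R(P,h)\le\|\mu\|^2$ and*
$$2R(P,h)=\|\mu\|^2+\tfrac23P(\mu^\top h)^3+O(\|\mu\|^4),\tag{1}$$
*where the implied constant depends only on $c$.*

**Proof.** If $\mu=0$, then $R=0$ because $\log(1+u)\le u$. Otherwise, let $G(t)=P\log(1+t^\top h)$. For $|u|\le1/2$ we have $|\log(1+u)-u+u^2/2|\le|u|^3$. Hence, for $\|t\|\le1/(4c)$,
$$t^\top\mu-\tfrac34\|t\|^2\le G(t)\le t^\top\mu-\tfrac14\|t\|^2.$$
Taking $t$ in the direction of $\mu$, with length $\min(\|\mu\|,\mu_0)$, gives the lower bound.

If $\|\mu\|\le\mu_0$, then $G\le0=G(0)$ on the sphere $\|t\|=4\|\mu\|$. By concavity, the supremum may be restricted to the corresponding ball, where $G\le\|\mu\|^2$. On this ball, one more Taylor term gives
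$$G(t)=\tfrac12\|\mu\|^2-\tfrac12\|t-\mu\|^2+\tfrac13P(\mu^\top h)^3+O(\|\mu\|^2\|t-\mu\|+\|\mu\|^4).$$
Maximizing over $t$ proves (1). □

### 2.2. Definition of the Estimators

Let $\{P_\theta:\theta\in\Theta\}$ be a reference model with densities $p_\theta$ with respect to a measure $\nu$, such that $P_\theta g_\theta=0$ and $P_{\theta_0}=P_0$. Fix $c>\sqrt\ell$ and let $H_c(z)=cz/\max(c,\|z\|)$. For $\eta=(A,\tau)$ and $\xi=(\theta,\eta)$, put
$$h_\xi=h_{\theta,\eta}:=H_c\big(A(g_\theta-\tau)\big).$$
Since $H_c$ commutes with orthogonal maps, we take $A$ symmetric and positive definite. The admissible standardizations form the set
$$S(\theta,P):=\{\eta:\ P_\theta h_{\theta,\eta}=0,\ \ Ph_{\theta,\eta}h_{\theta,\eta}^\top=I\}.$$

Choose any $\eta_\theta\in S(\theta,P)$ for each $\theta$. Given a tolerance $\zeta\ge0$, let $T(P)$ be any point at which $\theta\mapsto R(P,h_{\theta,\eta_\theta})$ is within $\zeta^2$ of its infimum. If some $S(\theta,P)$ is empty, let $T(P)\in\Theta$ be arbitrary. For samples we use $\zeta=1/n$. The robust EL estimator of [8] is $\hat\theta=T(P_n)$. Our results hold for all these choices, and in particular for exact minimizers.

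Write $\hat\xi=(\hat\theta,\hat\eta)$ with $\hat\eta=\eta_{\hat\theta}$, and $\hat\mu=P_nh_{\hat\xi}$. Let $\dot p_\theta$ be the derivative of $\theta\mapsto p_\theta$ in $L^1(\nu)$. The one-step estimator is
$$\tilde\theta:=\hat\theta+\hat D^+\hat\mu,\qquad \hat D:=\int h_{\hat\xi}\,\dot p_{\hat\theta}^\top\,d\nu,\tag{2}$$
where $M^+=(M^\top M)^{-1}M^\top$. We set $\tilde\theta=\hat\theta$ when (2) is undefined. Note that $\hat D$ is an integral under the reference model and involves no derivative of $g$ at the observations.

We first show that the standardizations exist.

**Assumption 1.**

*(a) $\|g_\theta(x)-g_{\theta'}(x)\|\le L(x)\|\theta-\theta'\|$ for all $x,\theta,\theta'$, where $L$ is finite and $P_0L^2<\infty$.*

*(b) The map $\theta\mapsto p_\theta$ is continuous in $L^1(\nu)$, and $M_1:=\sup_\theta P_\theta\|g_\theta\|<\infty$.*

*(c) The supremum $\pi$ of $P_0(g_\theta\in E)$, over $\theta\in\Theta$ and affine hyperplanes $E$, satisfies $\pi<1-\ell/c^2$.*

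The definition of $H_c$ gives $\|H_c(z)-H_c(z')\|\le2c\|z-z'\|/\max(c,\|z\|)$. Thus, for $\eta,\eta'$ in a compact set,
$$\|h_{\theta,\eta}(x)-h_{\theta',\eta'}(x)\|\le C\big(\|\eta-\eta'\|+L(x)\|\theta-\theta'\|\big).\tag{3}$$

**Proposition 2.** *Let Assumption 1 hold, and let $0<\varepsilon_1<\varepsilon_c:=\min(c^{-2},\,1-\ell c^{-2}-\pi)$. There are a compact set $K$ and a class $\mathcal F$ of functions of oscillation at most one such that $\Delta(P):=\sup_{\phi\in\mathcal F}|(P-P_0)\phi|$ has the following properties.*

*(1) If $\Delta(P)\le\varepsilon_1$, then $\emptyset\ne S(\theta,P)\subset K$ for every $\theta$.*

*(2) For $\xi\in\Theta\times K$, we have $\|(P-P_0)h_\xi\|\le2c\Delta(P)$ and $\|(P-P_0)h_\xi h_\xi^\top\|\le c^2\Delta(P)$.*

*(3) $\mathbb E\,\Delta(P_n)\le Cn^{-1/2}$.*

For $\pi=0$, the number $\varepsilon_c$ is the known breakdown point of scatter M-estimation with a fixed center [21,23]. The proof adapts a classical fixed-point approach [22] to equations involving two different measures.

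**Proof.** Put $\gamma=(\varepsilon_c-\varepsilon_1)/3$. There are $r_0,s_0>0$ such that, for all $\theta$, unit vectors $u$ and real $b$,
$$P_0(\|g_\theta\|>r_0)\le\gamma,\qquad P_0(|u^\top g_\theta-b|\le2s_0)\le\pi+\gamma.$$
The first bound follows from Assumption 1(a). If the second failed for widths tending to zero, the corresponding $b$ would be bounded. A convergent subsequence of $(\theta,u,b)$ would then give a hyperplane of mass at least $\pi+\gamma$, which is impossible.

Let $\chi(s)=\min\{1,(2-s)_+\}$. Include in $\mathcal F$ the functions
$$\chi(\|g_\theta\|/r_0)\,\{1-\chi(|u^\top g_\theta-b|/s_0)\}.$$
For $|b|\ge2r_0+2s_0$ they equal $\chi(\|g_\theta\|/r_0)$, so a bounded range of $b$ suffices. If $\Delta(P)\le\varepsilon_1$, then
$$P(|u^\top g_\theta-b|>s_0)\ge\ell c^{-2}+\gamma,\qquad P(\|g_\theta\|\ge2r_0)\le c^{-2}-2\gamma.\tag{4}$$
We deduce three bounds for $h=h_{\theta,\eta}$.

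(i) If $P\|h\|^2\le\ell$, then $\|A\|<\lambda_+:=c/s_0$. Otherwise, apply (4) to a leading eigenvector $u$ of $A$ and to $b=u^\top\tau$. This gives $P(\|h\|=c)>\ell/c^2$, a contradiction.

(ii) If $\|A\|\le\lambda_+$ and $P_\theta h=0$, then $\|\tau\|\le\bar\tau:=M_1(3/2+\lambda_+M_1/c)$. Indeed, $H_c$ is the gradient of a convex function $\mathcal H$ with $c\|z\|-c^2/2\le\mathcal H(z)\le c\|z\|$. With $Z=A(g_\theta-\tau)$, the solutions $\tau$ are the minimizers of $P_\theta\mathcal H(Z)$, and they form a nonempty convex set. Comparison with $\tau=0$ gives $P_\theta\|Z\|\le\lambda_+M_1+c/2$. For $w=\min(1,c/\|Z\|)$, Jensen's inequality gives $P_\theta w\ge c/(c+P_\theta\|Z\|)$. Now use $\tau=P_\theta(wg_\theta)/P_\theta w$.

(iii) Choose $0<\lambda_-<\lambda_+$ with $\lambda_-^2(2r_0+\bar\tau)^2<2\gamma c^2$. If $\|\tau\|\le\bar\tau$ and $u$ is a unit eigenvector of $A$ with eigenvalue at most $\lambda_-$, then (4) gives $P(u^\top h)^2<1$.

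It follows that $S(\theta,P)$ is contained in
$$K:=\{(A,\tau):\lambda_-I\preceq A\preceq\lambda_+I,\ \|\tau\|\le\bar\tau\}.$$
For existence, let $V=Phh^\top$. Send $(A,\tau)\in K$ to the set of pairs $(A',\tau')$ in which $A'$ is $A+I-V$ with its eigenvalues clipped to $[\lambda_-,\lambda_+]$, and $P_\theta h_{\theta,(A,\tau')}=0$. This correspondence has a closed graph and nonempty convex values in $K$. Kakutani's theorem gives a fixed point.

At that point, $A$ and $V$ have a common eigenbasis. An eigenvalue of $V$ above one forces the corresponding eigenvalue of $A$ to be $\lambda_-$, contrary to (iii). Thus $V\preceq I$. An eigenvalue below one forces $\lambda_+$, contrary to (i). Hence $V=I$, which proves part (1).

To obtain part (2), add to $\mathcal F$ the functions $u^\top h_\xi/(2c)$ and $(u^\top h_\xi)^2/c^2$, for $\xi\in\Theta\times K$. By (3), $\mathcal F$ is a bounded class that is Lipschitz in a bounded Euclidean parameter, with a square integrable Lipschitz constant. Its bracketing numbers are therefore polynomial, and the bracketing maximal inequality gives part (3) ([24], Example 19.7 and Corollary 19.35). □

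### 2.3. Robustness Properties

#### 2.3.1. A Uniform Linear Bound

**Assumption 2.**

*(a) If $\eta\in S(\theta,P_0)$ and $P_0h_{\theta,\eta}=0$, then $\theta=\theta_0$.*

*(b) The point $\theta_0$ is interior to $\Theta$, and $p_\theta$ is differentiable in $L^1(\nu)$ at $\theta_0$.*

*(c) The matrix $\int h_{\theta_0,\eta}\,\dot p_{\theta_0}^\top d\nu$ has rank $d$ for every $\eta\in S(\theta_0,P_0)$.*

By Proposition 1, condition (a) says that the population criterion vanishes only at $\theta_0$. This identification condition is also imposed in [8].

**Proposition 3.** *Under Assumptions 1 and 2, $\|T(P)-\theta_0\|\le C(\Delta(P)+\zeta)$ for every probability measure $P$.*

**Proof.** We claim that, for some $\beta>0$ and all $\xi\in\Theta\times K$,
$$P_\theta h_\xi=0,\quad\|P_0h_\xi h_\xi^\top-I\|\le\beta\quad\Longrightarrow\quad\|P_0h_\xi\|\ge\beta\|\theta-\theta_0\|.\tag{5}$$
Otherwise, take counterexamples $\xi_j$ for $\beta=1/j$ and pass to a limit $(\theta,\eta)$. By continuity, $\eta\in S(\theta,P_0)$ and $P_0h_{\theta,\eta}=0$, so $\theta=\theta_0$. Dominated convergence gives
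$$P_0h_{\xi_j}=(P_0-P_{\theta_j})h_{\xi_j}=-\Big(\int h_{\theta_0,\eta}\,\dot p_{\theta_0}^\top d\nu\Big)(\theta_j-\theta_0)+o(\|\theta_j-\theta_0\|).$$
This contradicts Assumption 2(c), and (5) follows.

As $\Theta$ is bounded, we may suppose that $\Delta=\Delta(P)$ and $\zeta$ are small. At $\theta_0$ we have $\|Ph_\xi\|\le2c\Delta$, so the criterion is at most $4c^2\Delta^2$. Proposition 1 then gives $\|Ph_\xi\|\le4c\Delta+2\zeta$ at $\theta=T(P)$. Hence $\|P_0h_\xi\|\le6c\Delta+2\zeta$ there, and (5) applies. □

#### 2.3.2. Expansion of the Contaminated Criterion

To detect the effect of one observation, we need the criterion to precision $o_P(n^{-3/2})$. Put $\Psi(\xi)=(P_0h_\xi,\ P_0h_\xi h_\xi^\top-I)$, viewing the second component as a symmetric matrix.

**Assumption 3.**

*(a) The set $S(\theta_0,P_0)$ has one element $\eta_0=(A_0,\tau_0)$, and $P_0(\|A_0(g_{\theta_0}-\tau_0)\|=c)=0$. The derivative $\dot\Psi$ of $\Psi(\theta_0,\cdot)$ at $\eta_0$ is invertible.*

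*(b) The function $g(x,\cdot)$ is differentiable at $\theta_0$ for $P_0$-almost every $x$.*

*(c) Near $\theta_0$, the derivative $\dot p_\theta$ exists and is Lipschitz in $L^1(\nu)$, and $\int L\|\dot p_\theta\|\,d\nu$ is bounded.*

Uniqueness and differentiability of the standardization are also used in [8]. Section 3 verifies all three assumptions in Gaussian versions of Example 1.

Let $\xi_0=(\theta_0,\eta_0)$, $h_0=h_{\xi_0}$ and
$$D=\int h_0\,\dot p_{\theta_0}^\top d\nu,\qquad\Pi=DD^+,\qquad\Pi^\perp=I-\Pi,\qquad v=\Pi^\perp\hat\mu.$$
The overidentification statistic of the clean sample is $J_n=2nR(P_n,h_{\hat\xi})$. For a sequence $1\le k=k_n=o(n)$, put
$$\varepsilon=\frac{k}{n+k},\qquad r=n^{-1/2}+\varepsilon,\qquad\sigma=\sqrt{\varepsilon r}.$$
Since $k\ge1$,
$$r^2=O(\varepsilon),\qquad r^3=O(\sigma^2),\qquad r\sigma=o(\varepsilon),\qquad n^{-3/4}=O(\sigma).\tag{6}$$
For any probability measure $Q$, let $P'=(1-\varepsilon)P_n+\varepsilon Q$. We represent $\theta$ by a vector $\delta$ in the range of $D$, and set
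$$\delta=D(\theta-\hat\theta),\qquad f(\delta)=\varepsilon\,Qh_{\theta,\eta_0},\qquad\Lambda(\delta)=\|v-\delta+f(\delta)\|^2.$$

**Proposition 4.** *Let Assumptions 1–3 hold.*

*(1) We have*
$$\Pi\hat\mu=o_P(n^{-3/4}),\qquad\hat\mu=P_nh_0-D(\hat\theta-\theta_0)+O_P(n^{-1}).\tag{7}$$
*Moreover, $J_n=n\|v\|^2+o_P(1)$ converges in law to $\chi^2_{\ell-d}$.*

*(2) For each fixed $M$, uniformly over all $Q$, all $\|\theta-\theta_0\|\le Mr$ and all $\eta\in S(\theta,P')$,*
$$\|\xi-\xi_0\|=O_P(r),\qquad\|\xi-\hat\xi\|=O_P(\|\delta\|+\varepsilon),\tag{8}$$
$$P'h_\xi=\hat\mu-\delta+f(\delta)+O_P(r\|\delta\|)+o_P(\varepsilon),\tag{9}$$
$$2R(P',h_\xi)=\Lambda(\delta)+C_n+o_P(\|\delta\|^2+\sigma^2),\tag{10}$$
*where $C_n=\frac23P_0(\hat\mu^\top h_0)^3$ depends only on the clean sample.*

Since $M$ is arbitrary, these expansions apply at random points with $\theta-\theta_0=O_P(r)$.

**Proof.** *Step 1: localization.* Propositions 2 and 3 give $\Delta(P')=O_P(r)$ and $\hat\theta-\theta_0=O_P(n^{-1/2})$. The equations defining $S(\theta,P')$ imply
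$$\Psi(\xi)=-\big((P_\theta-P_0)h_\xi,\ (P_n-P_0)h_\xi h_\xi^\top+O(\varepsilon)\big).\tag{11}$$
The right side is $O_P(r)$, and $\Psi$ is Lipschitz by (3). Assumption 3(a) and compactness give $\|\eta-\eta_0\|\le C\|\Psi(\theta_0,\eta)\|$ on $K$. This proves the first part of (8). It also applies to $\hat\xi$, on taking $Q=P_n$.

*Step 2: increments.* Let $F_\xi$ be $h_\xi$ or $h_\xi h_\xi^\top$. It is almost surely differentiable at $\xi_0$, with derivative $\dot F$, and it has a square integrable Lipschitz constant. For such functions, Lemma 19.31 of [24] gives
$$(P_n-P_0)\{F_\xi-F_{\xi_0}-\dot F(\xi-\xi_0)\}=o_P(n^{-1/2}r)\tag{12}$$
uniformly on balls of radius $O(r)$ around $\xi_0$. Subtracting the same relation at $\hat\xi$ and using (6), we get
$$(P_n-P_0)(F_\xi-F_{\hat\xi})=O_P(r\|\xi-\hat\xi\|)+o_P(\varepsilon).\tag{13}$$
By (3) and Assumption 3(c), the map
$$(\vartheta,\xi)\mapsto\int h_\xi\,\dot p_\vartheta^\top d\nu\tag{14}$$
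is Lipschitz near $(\theta_0,\xi_0)$. Integrating it along segments gives
$$\begin{aligned}(P_\theta-P_0)h_\xi-(P_{\hat\theta}-P_0)h_{\hat\xi}&=(P_\theta-P_{\hat\theta})h_\xi+(P_{\hat\theta}-P_0)(h_\xi-h_{\hat\xi})\\&=\delta+O_P(r\|\xi-\hat\xi\|).\end{aligned}\tag{15}$$

The function $H_c$ is continuously differentiable off the sphere of radius $c$. Hence (3), Assumption 3(a) and dominated convergence yield
$$\Psi(\xi)-\Psi(\hat\xi)=\dot\Psi(\eta-\hat\eta)+o_P(\|\eta-\hat\eta\|)+O(\|\delta\|).$$
By (11), (13) and (15), the left side is $O_P(\|\delta\|+\varepsilon+r\|\eta-\hat\eta\|)$. Invertibility of $\dot\Psi$ proves the second part of (8).

*Step 3: the mean.* We have $P_nh_\xi=(P_n-P_0)h_\xi-(P_\theta-P_0)h_\xi=O_P(r)$. Relations (8), (13) and (15) give
$$P_nh_\xi=\hat\mu-\delta+O_P(r\|\delta\|)+o_P(\varepsilon).$$
By (3), $\sup_x\|h_\xi(x)-h_{\theta,\eta_0}(x)\|=O_P(r)$. Thus $\varepsilon(Q-P_n)h_\xi=f(\delta)+O_P(\varepsilon r)$, and (9) follows.

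*Step 4: the criterion.* Put $\mu=P'h_\xi$. Then $\mu=O_P(r)$ and $\mu-\hat\mu=O_P(\|\delta\|+\varepsilon)$. By (3), (8) and the law of large numbers, the third moments of $h_\xi$ under $P'$ converge uniformly, in probability, to those of $h_0$ under $P_0$. Therefore
$$\tfrac23P'(\mu^\top h_\xi)^3=C_n+O_P\big(r^2(\|\delta\|+\varepsilon)\big)+o_P(r^3).$$
Insert this and (9) into (1). Using (6) and $r^2\|\delta\|\le r^{1/2}\|\delta\|^2+r^{7/2}$, we obtain
$$2R(P',h_\xi)=\|\hat\mu-\delta+f(\delta)\|^2+C_n+o_P(\|\delta\|^2+\sigma^2).\tag{16}$$

*Step 5: the clean sample.* Take $k=1$ and $Q=P_n$, so that $P'=P_n$ and $f=O_P(n^{-3/2})$. Compare $\delta=0$ with $\delta=\Pi\hat\mu$ in (16). The minimizing property of $\hat\theta$ gives
$$\|\Pi\hat\mu\|^2\le o_P(\|\Pi\hat\mu\|^2+n^{-3/2}).$$
This is the first part of (7). The second follows from (12), the Lipschitz property of (14), and the identity at the start of Step 3. Consequently, $\sqrt n\,v$ converges in law to $N(0,\Pi^\perp)$, and (1) gives the assertion on $J_n$.

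Finally, for general $k$, the squared norm in (16) differs from $\Lambda(\delta)$ by
$$\|\Pi\hat\mu\|^2+2(\Pi\hat\mu)^\top(f(\delta)-\delta)=o_P(\|\delta\|^2+\sigma^2).$$
This proves (10). □

#### 2.3.3. The Largest Displacement of $\hat\theta$

Let $\hat\theta'$ and $\tilde\theta'$ be the estimators computed after adding $x_1,\dots,x_k\in\mathbb R^m$ to the sample. Define
$$B_n(k)=\sup_{x_1,\dots,x_k}\|D(\hat\theta'-\hat\theta)\|,\qquad\tilde B_n(k)=\sup_{x_1,\dots,x_k}\|D(\tilde\theta'-\tilde\theta)\|.$$
The outliers may thus depend on the clean data. By (7), the asymptotic covariance matrix of $\hat\theta$ is $(D^\top D)^{-1}$, so $\sqrt nB_n(k)$ is a displacement measured in standard errors. For $a>0$ and $\rho\ge0$, put
$$\Phi(a,\rho)=2\sqrt{a(a+\rho)},\qquad\Phi_{\rm IV}(a,\rho)=\min_{\lambda\ge1}\Big\{\frac\rho\lambda+a\sqrt{1+\lambda^2}\Big\}.$$

**Proposition 5.** *Let Assumptions 1–3 hold, with $\ell>d$ and $1\le k=o(n)$. Put $a=ck/n$ and $\rho=\sqrt{J_n/n}$.*

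*(1) We have $B_n(k)\le(1+o_P(1))\,\Phi(a,\rho)$.*

*(2) In Example 1(a), $B_n(k)=(1+o_P(1))\,\Phi(a,\rho)$.*

*(3) In Example 1(b), $B_n(k)\ge(1+o_P(1))\,\Phi_{\rm IV}(a,\rho)$. Equality holds if $\tau_0=0$, and in particular if the error $y-w^\top\theta_0$ is symmetric about zero given $z$.*

*(4) In both examples, without any symmetry assumption,*
$$n^{3/4}B_n(1)\ \xrightarrow{\ d\ }\ 2\sqrt c\,\big(\chi^2_{\ell-d}\big)^{1/4}.$$

**Proof.** Both $\Phi$ and $\Phi_{\rm IV}$ are increasing and homogeneous of degree one. By Proposition 4, we may therefore work with $a=c\varepsilon$ and $\rho=\|v\|$. Since $\ell>d$, the ratio $(a+\rho)/r$ is bounded away from zero and infinity in probability. The same is true of $\Phi/\sigma$. Also, $\Phi_{\rm IV}\ge\max(\sqrt2a,2\sqrt{a\rho})\ge\Phi/2$.

*Upper bounds.* Let $Q$ be the empirical measure of the outliers and let $\delta_*=D(\hat\theta'-\hat\theta)$. By Proposition 3, expansion (10) applies at $\delta_*$, uniformly in $Q$. Orthogonality gives
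$$\Lambda(\delta)=\|\delta-\Pi f(\delta)\|^2+\|v+\Pi^\perp f(\delta)\|^2.\tag{17}$$
With probability tending to one, $f$ is defined on the ball of radius $a$ in the range of $D$. It is continuous and bounded by $a$. Brouwer's theorem gives a point $\delta_0$ in that ball with $\Pi f(\delta_0)=\delta_0$.

Put $f_0=f(\delta_0)$ and $f_1=f(\delta_*)$. Comparing the criterion at $\delta_*$ and $\delta_0$ first gives
$$\|\delta_*-\Pi f_1\|^2\le4a\rho+a^2+o_P(\|\delta_*\|^2+\sigma^2).$$
Hence $\delta_*=O_P(\sigma)$, and the comparison becomes
$$\|\delta_*-\Pi f_1\|^2+\|v+\Pi^\perp f_1\|^2\le\|v+\Pi^\perp f_0\|^2+o_P(\sigma^2).\tag{18}$$
The left side equals $\|v-\delta_*+f_1\|^2$, and the right side is at most $(\rho+a)^2+o_P(\sigma^2)$. Thus
$$\sqrt{\rho^2+\|\delta_*\|^2}=\|v-\delta_*\|\le\rho+2a+o_P(\varepsilon).$$
Squaring proves part (1).

Consider now Example 1(b) with $\tau_0=0$. For a fixed $x$, all the vectors $h_{\theta,\eta_0}(x)$ are multiples of $A_0z$ and have norm at most $c$. Put $f_\pm=(f_0\pm f_1)/2$. The identity $|s+s'|+|s-s'|=2\max(|s|,|s'|)$ shows that $\|f_+\|+\|f_-\|\le a$. Furthermore,
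$$\|v+\Pi^\perp f_0\|^2-\|v+\Pi^\perp f_1\|^2\le4\|\Pi^\perp f_-\|\,(\rho+\|\Pi^\perp f_+\|).$$
Therefore (18) gives, simultaneously for all $\lambda\ge1$,
$$\begin{aligned}\|\delta_*\|&\le\|\Pi f_+\|+\|\Pi f_-\|+\lambda\|\Pi^\perp f_-\|+\frac{\rho+\|\Pi^\perp f_+\|}{\lambda}+o_P(\sigma)\\&\le\frac\rho\lambda+a\sqrt{1+\lambda^2}+o_P(\sigma).\end{aligned}$$
This is the upper bound in part (3). Under the stated symmetry, $(A_0,-\tau_0)$ also belongs to $S(\theta_0,P_0)$, so $\tau_0=0$.

*A device for the lower bounds.* Choose unit vectors $e_1$ in the range of $D$ and $e_2$ orthogonal to that range, with $v=\rho e_2$. Let $f_0,f_1$ now be vectors of norm at most $a$ in the span of $e_1,e_2$. Put
$$q=e_1^\top f_1,\qquad s^2=(\rho+e_2^\top f_0)^2-(\rho+e_2^\top f_1)^2.$$
Suppose that $s>0$ and $\sigma/s=O_P(1)$. Fix $\kappa\in(0,1/2)$ and let $b=q+(1-\kappa)s$ and $b'=b-\kappa s$.

Suppose also that the outliers can be placed so that $f$ is arbitrarily close to $f_0$ throughout the half-space $\{e_1^\top\delta\le b'\}$, and arbitrarily close to $f_1$ at $be_1$. For a sufficiently accurate placement, (17) gives
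$$\Lambda(\delta)-\Lambda(be_1)\ge\kappa s^2/2$$
on that half-space. On the other hand, (10) gives $\Lambda(\delta_*)-\Lambda(be_1)\le o_P(\sigma^2)$, uniformly in the outliers. Hence $e_1^\top\delta_*>b'$ with probability tending to one. As $\kappa$ is arbitrary,
$$B_n(k)\ge q+s-o_P(\sigma).\tag{19}$$

*Example 1(a).* Take
$$f_0=ae_2,\qquad f_1=a\,\frac{\Phi e_1-\rho e_2}{\rho+2a}.$$
Since $\Phi^2+\rho^2=(\rho+2a)^2$, we have $\|f_1\|=a$ and
$$q=\frac{a\,\Phi}{\rho+2a},\qquad s=\frac{(\rho+a)\,\Phi}{\rho+2a}\ge\frac\Phi2,\qquad q+s=\Phi.$$
In this model, $A_0(g_\theta(x)-\tau_0)$ can be any affine function of $\delta$. Put all the outliers at a point where it equals
$$Nf_1+N^2(b-e_1^\top\delta)e_2.$$
As $N\to\infty$, we get $f(be_1)=f_1$ eventually, and $f\to f_0$ uniformly on the half-space. Thus (19) proves part (2).

*Example 1(b).* Let $\lambda$ attain the minimum defining $\Phi_{\rm IV}$. Then $\lambda=1$ if $\rho\le a/\sqrt2$, and otherwise $\rho=a\lambda^3/\sqrt{1+\lambda^2}$. Put
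$$u_1=\frac{e_1+e_2}{\sqrt2},\qquad u_2=\frac{-e_1+\lambda e_2}{\sqrt{1+\lambda^2}},\qquad\omega=\min\Big\{1,\ \frac12+\frac{\rho}{\sqrt2\,a}\Big\},$$
$$f_0=a\{(1-\omega)u_1+\omega u_2\},\qquad f_1=a\{(1-\omega)u_1-\omega u_2\}.$$
In the first case, $q=a/\sqrt2$ and $s=\rho+a/\sqrt2$. In the second, $q=a/\sqrt{1+\lambda^2}$ and $s=2a\lambda^2/\sqrt{1+\lambda^2}$. In both, $q+s=\Phi_{\rm IV}$ and $s\ge q$.

Give a fraction $1-\omega$ of the outliers the values $z=A_0^{-1}u_1$, $w=0$ and $y=N$. Give the others $z=A_0^{-1}u_2$, with $(y,w)$ chosen so that
$$y-w^\top\theta=N\big\{(b+b')/2-e_1^\top\delta\big\}.$$
As $N\to\infty$, this gives the required placement, whatever the value of $\tau_0$.

It remains to round $\omega$ to a multiple of $1/k$. This is needed only when $\omega<1$, which implies $k>\sqrt2n\rho/c$. Rounding then leaves $q$ unchanged and multiplies $s^2$ by $1+O(1/k)$, which is $1+O_P(n^{-1/2})$ on this event. Hence (19) completes part (3).

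Finally, for $k=1$ we have $a/\rho\to0$ in probability. Since $\Phi_{\rm IV}\ge2\sqrt{a\rho}$, the preceding bounds give $B_n(1)=(2+o_P(1))\sqrt{a\rho}$ in both examples. Part (4) follows from the limit law of $J_n$. □

**Remark 1.** The proofs also apply with $P_0$ in place of $P_n$, as $\varepsilon\downarrow0$ with $\zeta=o(\varepsilon)$. In that case $r=\sigma=\varepsilon$, $\hat\xi=\xi_0$ and $v=0$. The empirical terms vanish and no rounding is needed.

If $Q$ is a fixed point mass at $x$, then $f=\varepsilon h_0(x)+o(\varepsilon)$, and (18) gives the influence function $D^+h_0(x)$. This recovers Proposition 1 of [8], apart from the sign of its formula (43): the integrated derivative appearing there equals $-D$.

In both models of Example 1, the gross-error sensitivity $\sup_x\|\Pi h_0(x)\|$ equals $c$. In contrast,
$$\lim_{\varepsilon\downarrow0}\frac1\varepsilon\sup_Q\big\|D\{T((1-\varepsilon)P_0+\varepsilon Q)-\theta_0\}\big\|=\begin{cases}2c&\text{in Example 1(a)},\\ \sqrt2\,c&\text{in Example 1(b), if }\tau_0=0.\end{cases}$$

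#### 2.3.4. The Largest Displacement of $\tilde\theta$

The excess displacement comes from the second term of (17). Outliers can make the overidentifying restrictions fit better at a chosen value of $\theta$, and so attract the minimizer. The step (2) removes this effect.

**Proposition 6.** *Under Assumptions 1–3, $\tilde\theta-\hat\theta=o_P(n^{-3/4})$. For every sequence $1\le k=o(n)$,*
$$\tilde B_n(k)\le(1+o_P(1))\,\frac{ck}{n},$$
*with equality in both models of Example 1.*

**Proof.** By (8) with $k=1$ and the Lipschitz property of (14), $\hat D-D=O_P(n^{-1/2})$. Therefore
$$\tilde\theta-\hat\theta=D^+\Pi\hat\mu+O_P(n^{-1}),$$
and (7) proves the first assertion.

Use primes for quantities computed from the enlarged sample. The following bounds are uniform in the outliers. We know that $\delta_*=O_P(\sigma)$. Relations (8) and (14) give $\hat D'-\hat D=O_P(\sigma)$ and $\hat D'-D=O_P(r)$. Relations (6) and (9) give
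$$\hat\mu'-\hat\mu=-\delta_*+f(\delta_*)+o_P(\varepsilon)=O_P(\sigma).$$
Now write
$$\begin{aligned}\tilde\theta'-\tilde\theta={}&(\hat\theta'-\hat\theta)+D^+(\hat\mu'-\hat\mu)\\&+\{(\hat D')^+-D^+\}(\hat\mu'-\hat\mu)+\{(\hat D')^+-\hat D^+\}\hat\mu.\end{aligned}$$
The last two terms are $O_P(r\sigma)=o_P(\varepsilon)$. Since $D^+\delta_*=\hat\theta'-\hat\theta$, we obtain
$$D(\tilde\theta'-\tilde\theta)=\Pi f(\delta_*)+o_P(\varepsilon).$$
The bound follows from $\|f\|\le c\varepsilon$. In Example 1, an outlier with $W=0$, respectively $w=0$, can make $h_{\theta,\eta_0}(x)$ independent of $\theta$ and arbitrarily close to $ce_1$. Taking $k$ copies of it gives equality. □

In both linear models, the ratio $B_n(k)/\tilde B_n(k)$ is thus at least $\sqrt2-o_P(1)$. It tends to infinity in probability when $k=o(\sqrt n)$.

### 2.4. Consistency of the Estimators under Contamination

**Proposition 7.** *(1) Under Assumptions 1 and 2, there is a constant $C$ with the following property. For every $n$ and $\alpha\in(0,1)$, with probability at least $1-\alpha$,*
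$$\|\hat\theta'-\theta_0\|\le C\Big(\sqrt{\frac{\log(2/\alpha)}n}+\frac kn\Big)$$
*simultaneously for all $k\ge0$ and all samples obtained by adding or replacing at most $k$ observations. In particular, $\hat\theta'\to\theta_0$ almost surely if $k=o(n)$.*

*(2) Under Assumptions 1–3, if $k=o(\sqrt n)$ arbitrary points are added, then $\sqrt n(\hat\theta'-\theta_0)$ and $\sqrt n(\tilde\theta'-\theta_0)$ both converge in law to $N(0,(D^\top D)^{-1})$.*

**Proof.** (1) Changing one observation changes $\Delta(P_n)$ by at most $1/n$. The bounded differences inequality [25] and Proposition 2 give
$$\Delta(P_n)\le Cn^{-1/2}+\sqrt{\log(1/\alpha)/(2n)}$$
with probability at least $1-\alpha$. The empirical measure $P'$ of any modified sample satisfies $\Delta(P')\le\Delta(P_n)+k/n$, so Proposition 3 applies. Almost sure convergence follows by taking $\alpha=n^{-2}$ and using the Borel–Cantelli lemma.

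(2) By (7), $\hat\theta-\theta_0=D^+P_nh_0+o_P(n^{-3/4})$, where $P_0h_0=0$ and $P_0h_0h_0^\top=I$. Propositions 5 and 6 show that both $\hat\theta'$ and $\tilde\theta'$ differ from $\hat\theta$ by $o_P(n^{-1/2})$. The central limit theorem completes the proof. □

## 3. Examples

We verify the assumptions, for every $c>\sqrt\ell$, in Gaussian versions of Example 1. Let $\theta_0$ be interior to $\Theta$, and let $\Gamma$ be an $\ell\times d$ matrix of rank $d$.

In model (a), take $W=\Gamma+V$ and $y=W\theta+U$, where all entries of $U$ and $V$ are independent standard normal variables. In model (b), take $z\sim N(0,I)$, $w=\Gamma^\top z+V$ and $y=w^\top\theta+U$, where $(U,V)$ is a nondegenerate centered Gaussian vector independent of $z$. Assumption 1 holds with $\pi=0$, and with $L=\|W\|$ or $L=\|z\|\|w\|$. Assumptions 2(b) and 3(b,c) follow from the linearity of $g$ and the form of the Gaussian densities.

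Under $P_\theta$, the vector $g_\theta$ has a symmetric, positive density. Strict convexity in $\tau$ therefore forces $\tau=0$. The rest of Assumption 3(a) follows from a classical argument for scatter estimators [21,22], which we recall.

Let $(A,0)\in S(\theta_0,P_0)$, $Z=Ag_{\theta_0}$ and $Z_s=e^{sB}Z$, with $B\ne0$ symmetric. Differentiating inside and outside the ball of radius $c$ gives
$$\frac d{ds}P_0\big[H_c(Z_s)^\top BH_c(Z_s)\big]\ge2P_0\big[\|BZ_s\|^2\,\mathbf 1\{\|Z_s\|<c\}\big]>0.\tag{20}$$
A different solution $A'$ would have a polar decomposition $A'A^{-1}=Oe^B$ with $B\ne0$. The expectation on the left of (20) would equal $\operatorname{tr}B$ at both $s=0$ and $s=1$, a contradiction.

By symmetry, $\dot\Psi$ is block triangular. Its location block $-P_0[\nabla H_c(Z)]A_0$ is invertible. For a symmetric perturbation $\dot A\ne0$, the symmetric part $B$ of $\dot AA_0^{-1}$ is nonzero, while its skew part does not affect the scatter equation. Thus (20) at $s=0$ shows that the scatter block is invertible too.

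It remains to check Assumption 2(a,c). Put $\vartheta=\theta-\theta_0\ne0$. In model (a), $g_\theta$ is symmetric about $-\Gamma\vartheta\ne0$ under $P_0$, so $P_0h_{\theta,(A,0)}\ne0$ by strict convexity. In model (b), the conditional mean of the truncated residual given $z$ has the sign of $-z^\top\Gamma\vartheta$. Hence $(\Gamma\vartheta)^\top A^{-1}P_0h_{\theta,(A,0)}<0$. Finally, differentiating $P_\theta h_{\theta,\eta_0}=0$ gives, respectively,
$$D=P_0[\nabla H_c(Z)]A_0\Gamma,\qquad D=A_0P_0\big[zz^\top\mathbf 1\{\|Z\|<c\}\big]\Gamma.$$
Both matrices have rank $d$.

Table 1 illustrates the size of the effect. Its entries are evaluations of the leading terms in Propositions 5 and 6, not simulation results.

**Table 1.** Leading term of the largest displacement, in standard errors, for $n=500$, $c=2$ and $J_n=1$.

| Outliers $k$ | Robust EL, model (a) | Robust EL, model (b) | One-step estimator |
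|---|---|---|---|
| 1 | 0.62 | 0.61 | 0.09 |
| 5 | 1.61 | 1.47 | 0.45 |
| 25 | 5.38 | 4.16 | 2.24 |

## 4. Conclusions

Under Assumptions 1–3, we obtained a sharp bound on the effect of any $1\le k=o(n)$ added outliers on the robust EL estimator. In overidentified linear models, this effect exceeds the prediction of the influence function, by a factor of order $n^{1/4}$ for a single outlier. One scoring step, with its derivative computed under the reference model, restores the bound $(1+o_P(1))ck/n$ without changing the asymptotic variance. These results concern fixed dimensions and clean data from the reference model. Growing dimensions and a misspecified reference model are not covered.
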